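# Spectral Reputations and the Price of Ground Truth in Adversarial Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much ground truth is needed to aggregate binary labels against colluding adversaries who see the honest labels and choose their own tasks. The honest worker-task graph is arbitrary and unknown, and honest errors may be arbitrarily correlated. Our main result is that the required number of gold standard tasks is characterized by the *threshold rank* of the honest graph, that is, its number of large singular values. The characterization holds for every graph that is not dominated by a few workers, up to polynomial changes in the accuracy and the adversaries' budget. The upper bound is attained by a polynomial-time reputation algorithm that balances load on the spectrum of the label matrix. On sufficiently good expanders it needs a number of gold tasks independent of the size of the system, even when most workers are adversarial. For regular graphs we also obtain the minimax error up to a universal constant, jointly in the spectrum, the number of gold tasks and the size of an adversarial majority.

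## 1 Introduction

Open labeling and voting platforms have little control over who participates or which tasks they pick. An attacker can create many identities, read the labels already cast, and place her own where they do the most harm. The usual defense is to have an expert label some *gold standard* tasks. Experts are expensive, and testing workers individually takes many gold tasks when each worker labels only a small part of the data.

Jagabathula, Subramanian and Venkataraman [10, 11] formalized such attackers as *sophisticated adversaries*, who are added to an arbitrary honest worker-task graph. They showed that $k$ adversaries can spoil half of any set of tasks that is labeled by at most $k$ honest workers, even if honest workers never err. They also gave an algorithm whose error is bounded by the $2k$ largest loads in an optimal semi-matching. Neither result uses ground truth. Once there are as many adversaries as honest workers, their lower bound is half of all tasks, so some ground truth is indispensable.

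This paper asks how much is needed, and which property of the graph decides the answer. With $n$ honest workers, treating the honest set as an unknown hypothesis suggests about $\log\binom{n+k}{k}$ gold tasks. We show that the right quantity is spectral and can be far smaller.

**Main results.** We weigh each mislabeled task by the lead that its true label has among the honest votes. For perfect workers on a regular graph, this is the number of affected tasks in [10], up to scaling.

First, we give a polynomial-time algorithm that works on every graph (Theorems 1 and 2). Suppose the honest graph is regular and has $s$ normalized singular values above $\tau$. With $q$ gold tasks, the normalized error is

$$O\left(\sqrt{\frac{\tau k}{n}}+\sqrt{\frac{s\log(2+k/n)}{q}}\right).$$

Second, we prove a converse for *each individual graph* (Theorem 3). If $s$ large singular values survive the deletion of any workers holding a small share of the labels, then every decision rule needs $\Omega(s)$ gold tasks, provided the effective number of workers is at least $s$. The adversaries in this bound are merely *uniform*: each always gives the same label. A dichotomy follows (Corollary 2). If some rule reaches every accuracy with a bounded number of gold tasks when uniform adversaries cast 1% of the labels, then our algorithm does so when sophisticated adversaries cast 99%.

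Third, for $k\ge n$ the displayed rate is minimax optimal over regular crowds whose honest label matrix has the corresponding spectral profile (Theorem 4).

**Additional Related Work:** The closest result is by Steinhardt, Valiant and Charikar [17], who tolerate an adversarial majority with a constant number of trusted ratings. Their requester assigns tasks at random, and their honest workers err independently around a common ranking. We follow their outline of denoising each worker before scoring her, but need neither assumption. The broader semi-verified model is studied in [7, 16]. Reweighting data until few eigenvalues remain large is used for list-decodable mean estimation in [9]. We also borrow proportional fairness [13] and the recovery of labels from estimated correlations by a minimax program [3].

Threshold rank comes from work on constraint satisfaction [2, 4]. Theorem 2 is a rectangular, partial-sum variant of the comparison between a graph and its signings in [1]. Spectral methods for independent workers without adversaries appear in [8, 12]. The works [14, 15] allow arbitrary adversaries and use no gold tasks, but restrict the number of adversaries globally or in each neighborhood. Finally, [6] finds corrupted vertices using identity queries when few honest vertices are adjacent to them. To our knowledge, no earlier result characterizes the graphs on which few gold tasks suffice.

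## 2 Model and reputation algorithm

**Notation.** There are $m$ tasks with true labels $y\in\{-1,1\}^m$. The workers $W=H\cup A$ consist of $n$ honest workers and $k$ adversaries. Worker $i$ contributes a row $\mathcal L_i\in\{-1,0,1\}^m$ to the label matrix $\mathcal L$, where $0$ means no label. She casts $d_i\ge1$ labels, and we write $d(S)=\sum_{i\in S}d_i$. Set

$$N=d(H),\qquad K=d(A),\qquad V=N+K.$$

The honest worker-task graph is $\mathcal B_H$, and task $t$ has $r_t\ge1$ honest labels. The graph is $(l,r)$-regular if every $d_h$ equals $l$ and every $r_t$ equals $r$.

**Worker model.** The honest labels are arbitrary, with vote totals $\theta=\sum_{h\in H}\mathcal L_h$. We call the crowd *majority-correct* if $y_t\theta_t\ge0$ for all $t$. Our lower bounds use majority-correct crowds, and our upper bounds do not require even this.

The adversaries collude, are computationally unbounded, and know $y$ and all honest labels. They may label any tasks. We measure their budget by $K$. If honest workers are known to cast at most $l$ labels each, we can discard everyone who casts more, and then $K\le kl$.

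A decision rule sees $\mathcal L$ but not $H$. It then obtains $y_t$ for at most $q$ tasks of its choice, possibly adaptively, and outputs $\hat y\in\{-1,1\}^m$. Task $t$ is *affected* if $\hat y_t\ne y_t$. The *damage* is

$$\mathrm{Dam}=\sum_{t\text{ affected}}y_t\theta_t=\tfrac12\langle\theta,y-\hat y\rangle .$$

This is the number of honest labels that agree with $y$, minus the number that agree with $\hat y$. It is at most $N$.

**Spectrum.** Define the normalized $n\times m$ matrices

$$\widetilde B_{ht}=\frac{|\mathcal L_{ht}|}{\sqrt{d_hr_t}},\qquad \widetilde L_{ht}=\frac{\mathcal L_{ht}}{\sqrt{d_hr_t}} .$$

Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_1(\widetilde B)=1$. The *excess* of a positive semidefinite matrix $M$ over $\tau$ is

$$\mathrm{ex}_\tau(M)=\sum_j(\lambda_j(M)-\tau)_+=\max_{0\preceq X\preceq I}\langle X,M-\tau I\rangle. \tag{1}$$

It is convex in $M$. The honest crowd is *$(s,\tau)$-bounded* if $\mathrm{ex}_\tau(\widetilde L^\top\widetilde L)\le s$.

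**Reputations.** With few gold tasks, most workers will have labeled none of them. We therefore project each worker's row onto a low-dimensional space, which extends her labels to all tasks, and score the projected row. The difficulty is that adversaries can flood the spectrum with directions of their own. Where [10] shares penalties fairly among workers, we share a fixed budget of spectral excess fairly among them.

The algorithm uses a *cap* $c_t$ for each task, lying between $r_t$ and the total number of labels on $t$. Write $D=\sum_tc_t$, so that $N\le D\le V$. The *default caps* are the totals themselves. They require no side information and give $D=V$.

> **Algorithm 1** SPECTRAL REPUTATION
>
> 1. **Input:** $\mathcal L$, caps $c_t$, parameters $s,\tau>0$ and a batch size $p$.
> 2. **Balance.** Let $x_i(t)=\mathcal L_{it}/\sqrt{d_ic_t}$ and $M(w)=\sum_iw_ix_ix_i^\top$. Choose $w\in[0,1]^W$ to maximize $\sum_id_i\ln w_i$ subject to $\mathrm{ex}_\tau(M(w))\le s$.
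> 3. **Smooth.** Let $P$ project onto the eigenvectors of $M(w)$ with eigenvalue above $2\tau$. Set
> $$G_i(t)=\sqrt{d_ic_t}\,(Px_i)(t),\qquad \nu_i=\|Px_i\|^2,\qquad R=\sum_iw_i(\mathcal L_i-G_i).$$
> 4. **Score.** Let $b$ be the least odd integer with $b\ge3+\log_2(V/D)$. Draw $b$ batches of $p$ independent gold tasks, picking $t$ with probability $c_t/D$. The reputation $\hat a_i$ is the median, over batches, of the batch mean of $DG_i(t)y_t/c_t$.
> 5. **Aggregate.** Let $U=\{u\in[0,1]^W:\sum_iu_id_i\le D,\ \sum_iu_i\nu_i\le2s\}$. Choose $z\in[-1,1]^m$ to maximize
> $$\Psi(z)=\langle R,z\rangle+\min_{u\in U}\sum_iu_i\big(\langle G_i,z\rangle-\hat a_i\big).$$
> 6. **Output:** $\hat y_t=1$ with probability $(1+z_t)/2$, and $\hat y_t=-1$ otherwise.

Step 2 is a convex program with a separation oracle given by (1). Step 5 becomes a linear program when the inner minimum is dualized. The algorithm therefore runs in polynomial time, and it chooses its gold tasks non-adaptively.

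## 3 Theoretical Results

**Spectral reputations.** We begin with the guarantee for Algorithm 1. Expectations are over the algorithm's own randomness. All proofs are given in the supplementary material.

**Theorem 1.** *Suppose that the honest crowd is $(s,\tau)$-bounded. For any true labels and any adversary strategy, Algorithm 1 uses at most $bp$ gold tasks and satisfies*

$$\mathbb E[\mathrm{Dam}]\le2\sqrt{\tau KD_{\rm aff}}+7D\sqrt{s/p},\qquad\text{where}\quad D_{\rm aff}=\mathbb E\sum_{t\text{ affected}}c_t\le D .$$

The hypothesis involves only the honest workers. The next result shows that it follows from their graph alone, whatever labels they give.

**Theorem 2.** *Let $X$ and $B$ be real matrices with $|X_{ht}|\le B_{ht}$ for all $h,t$, and $\sigma_1(B)\le1$. Then for every $J$,*

$$\sum_{j\le J}\sigma_j(X)^2\le\sum_{j\le J}\sigma_j(B).$$

*In particular, if at most $s$ singular values of $B$ exceed $\tau$, then $\mathrm{ex}_\tau(X^\top X)\le s$.*

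When the honest majority has a margin, Theorem 1 also bounds the number of affected tasks.

**Corollary 1.** *Suppose that $\mathcal B_H$ is $(l,r)$-regular with $l,r$ known, and that the crowd is $(s,\tau)$-bounded. Let $0<\mu\le1$, and suppose $y_t\theta_t\ge\mu r$ for all but $\eta m$ tasks. With at most $p(5+\log_2(1+k/n))$ gold tasks, the expected fraction of affected tasks is at most*

$$\frac{4\tau k}{\mu^2n}+\frac{4\eta+14\sqrt{s/p}}{\mu}.$$

This covers both honest models of [10]. If workers err independently and are sampled from a population with mean reliability $2\mu$, Hoeffding's inequality gives $\mathbb E\eta\le e^{-\mu^2r/2}$. If they are perfect, then $\widetilde L=\widetilde B\,\mathrm{diag}(y)$, and the expected number of affected tasks is at most

$$4\,\sigma_{s+1}(\widetilde B)^2\cdot\frac{km}{n}+14m\sqrt{s/p}.$$

Semi-matching loads on such a graph are about $m/n$. Gold tasks thus shrink the semi-matching bound by a factor of order $\sigma_{s+1}^2$, up to the sampling term. The guarantee remains useful until $k$ is of order $n/\sigma_{s+1}^2$.

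**A fundamental limit on every graph.** Could a rule designed for one particular graph do much better? To answer this, we need a notion of rank that ignores negligible parts of the crowd.

**Definition 1.** *The threshold rank $\mathrm{rank}_\delta(\mathcal B_H)$ is the least number of singular values exceeding $\delta$ that can be achieved by deleting from $\widetilde B$ a set $S$ of rows with $d(S)\le\delta N$. The remaining entries are not renormalized. The effective number of workers is $n_{\rm eff}=N^2/\sum_hd_h^2$.*

**Definition 2.** *$\mathrm{Gold}(\mathcal B_H,\kappa,\varepsilon)$ is the least $q$ for which some rule has $\mathbb E[\mathrm{Dam}]\le\varepsilon N$ on all majority-correct instances with $K\le\kappa N$ whose honest graph is $\mathcal B_H$, up to renaming the workers. The rule may depend on $\mathcal B_H$ and may be computationally unbounded.*

**Theorem 3.** *For every graph $\mathcal B_H$, every $\kappa\ge1$ and every $0<\varepsilon<1$,*

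$$\varepsilon^2\min\{\mathrm{rank}_{\delta_1}(\mathcal B_H),\,n_{\rm eff}\}\ \le\ \mathrm{Gold}(\mathcal B_H,\kappa,\varepsilon)\ \le\ \frac{600(1+\kappa)^2}{\varepsilon^2}\,\mathrm{rank}_{\delta_2}(\mathcal B_H),$$

*where $\delta_1=3\varepsilon^{1/3}$ and $\delta_2=\varepsilon^2/(64(1+\kappa)^2)$. The lower bound uses only uniform adversaries. The upper bound holds for all $\kappa>0$ and is attained by Algorithm 1 with the default caps.*

The algorithm needs to know nothing about the graph except this rank. If honest workers have equal degrees, then $n_{\rm eff}=n$ and the minimum is just the rank.

The lower bound starts from the indistinguishability argument of [10], in which each honest worker is shadowed by an adversary who votes the opposite way. The question is then which member of each pair is honest. Independent choices largely cancel in the vote totals. We instead correlate the choices through a Gaussian vector spread over the large singular directions. The totals then remain large, but no short list of labelings predicts their signs. Shadowing only some of the workers extends the conclusion to small minorities of adversaries.

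**Corollary 2.** *Consider a sequence of graphs together with budgets $f\ge1$ satisfying $f=o(n_{\rm eff})$. The following are equivalent, where implied constants may depend on $\kappa,\varepsilon,\delta$.*

1. *For some $\kappa>0$ and every $\varepsilon>0$, $\mathrm{Gold}(\mathcal B_H,\kappa,\varepsilon)=O(f)$.*
2. *For every $\delta>0$, $\mathrm{rank}_\delta(\mathcal B_H)=O(f)$.*
3. *For all $\kappa,\varepsilon>0$, Algorithm 1 with $O(f)$ gold tasks has expected damage at most $\varepsilon N$ whenever $K\le\kappa N$.*

*The equivalence remains true if the adversaries in the first statement must be uniform.*

**The minimax rate.** Finally, neither term in Theorem 1 can be improved.

**Theorem 4.** *Let $\kappa\ge1$ and $0<\tau\le1$, and let $s\ge2$ and $q\ge1$ be integers. Consider all majority-correct, $(s,\tau)$-bounded crowds on regular graphs with known degrees, together with $k\le\kappa n$ adversaries. The minimax value of $\mathbb E[\mathrm{Dam}]/N$ over rules with $q$ gold tasks is*

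$$\Theta\left(\min\left\{1,\ \sqrt{\kappa\tau}+\sqrt{\frac{s\log(1+\kappa)}{q}}\right\}\right),$$

*with universal constants.*

Additional adversaries therefore raise the need for gold tasks only logarithmically, until their number approaches $n/\tau$. Beyond that point, no number of gold tasks independent of the system size suffices in the worst case.

## 4 Conclusions

The amount of ground truth needed against sophisticated adversaries is governed by the threshold rank of the honest graph. A single efficient reputation algorithm achieves this without knowing the graph or modeling the workers.

Two limitations remain. The bounds for an individual graph match only up to polynomial changes in $\varepsilon$ and $\kappa$. Also, the lower bound in Theorem 3 uses correlated honest errors. For perfect or independent workers, we have shown that small threshold rank is sufficient, but not that it is necessary.

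# Supplementary Material

## A Proofs of the theorems

Call a random variable $Y$ *$\omega^2$-subgaussian* if $\mathbb Ee^{\lambda Y}\le e^{\lambda^2\omega^2/2}$ for all real $\lambda$. We use three standard facts [5].

- A variable with values in $[-a,a]$ is $a^2$-subgaussian after centering.
- An $a$-Lipschitz function of a standard Gaussian vector is $a^2$-subgaussian after centering.
- The expected maximum of $T$ variables, each $\omega^2$-subgaussian, is at most $\omega\sqrt{2\ln T}$.

Two lemmas underlie the upper and lower bounds, respectively.

**Lemma 1.** Let $H'\subseteq W$ have indicator vector $u^*$. Suppose that $d(H')\le D$ and $\mathrm{ex}_\tau(M(u^*))\le s$. Put $K'=V-d(H')$ and $\theta'=\sum_{i\in H'}\mathcal L_i$. Then Algorithm 1 satisfies

$$\mathbb E\,\tfrac12\langle\theta',y-\hat y\rangle\le2\sqrt{\tau K'D_{\rm aff}}+7D\sqrt{s/p}.$$

*Proof.* By the definition of $R$,

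$$\theta'=\Big(R+\sum_{i\in H'}G_i\Big)+R',\qquad\text{where}\quad R'=\sum_i(u_i^*-w_i)(\mathcal L_i-G_i). \tag{2}$$

We bound the inner product of each part with $y-z$.

*Fairness.* The feasible set in Step 2 is compact and convex. It contains $u^*$ and a small positive multiple of the all-ones vector. Hence the maximizer $w$ is positive, and the derivative of the objective at $w$ towards $u^*$ is nonpositive. This says that $\sum_{i\in H'}d_i/w_i\le V$. Consequently,

$$\sum_i\frac{d_i(u_i^*-w_i)^2}{w_i}=\sum_{i\in H'}\frac{d_i}{w_i}-2d(H')+\sum_id_iw_i\le2K'. \tag{3}$$

*The remainder.* Let $\pi_t=|y_t-z_t|/2$, the probability that $t$ is affected given the gold sample. Put $v=(I-P)\,\mathrm{diag}(\sqrt{c_t})\,(y-z)$. Then $\langle\mathcal L_i-G_i,y-z\rangle=\sqrt{d_i}\langle x_i,v\rangle$. By the choice of $P$,

$$\sum_iw_i\langle x_i,v\rangle^2=v^\top M(w)v\le2\tau\|v\|^2\le8\tau\sum_tc_t\pi_t .$$

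Cauchy–Schwarz and (3) now give

$$\langle R',y-z\rangle\le4\Big(\tau K'\sum_tc_t\pi_t\Big)^{1/2}. \tag{4}$$

*The smoothed part.* Each eigenvalue retained by $P$ contributes more than $\tau$ to $\mathrm{ex}_\tau(M(w))$, so $\tau\operatorname{tr}P\le s$. By (1),

$$\sum_{i\in H'}\nu_i=\langle P,M(u^*)\rangle\le s+\tau\operatorname{tr}P\le2s.$$

Thus $u^*\in U$. Define $a_i=\langle G_i,y\rangle$ and $Z=\max_{u\in U}\sum_iu_i|\hat a_i-a_i|$. Using the optimality of $z$, and then taking $u=u^*$,

$$\langle R,y\rangle-Z\le\Psi(y)\le\Psi(z)\le\langle R,z\rangle+\sum_{i\in H'}\langle G_i,z-y\rangle+Z.$$

It follows that

$$\Big\langle R+\sum_{i\in H'}G_i,\ y-z\Big\rangle\le2Z. \tag{5}$$

*Accuracy of the reputations.* One sample $DG_i(t)y_t/c_t$ has mean $a_i$ and second moment $D\sum_tG_i(t)^2/c_t=Dd_i\nu_i$. Write

$$|\hat a_i-a_i|=\xi_i\sqrt{Dd_i\nu_i/p},$$

with $\xi_i=0$ when $\nu_i=0$. For $\alpha\ge1$, the event $\xi_i>\alpha$ requires more than half of the batch means to deviate by more than $\alpha\sqrt{Dd_i\nu_i/p}$. By Chebyshev's inequality, each does so with probability at most $\alpha^{-2}$. Hence $\Pr(\xi_i>\alpha)\le(2/\alpha)^b$, and

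$$\mathbb E(\xi_i^2-16)_+\le\int_4^\infty2\alpha(2/\alpha)^b\,d\alpha=\frac{32\cdot2^{-b}}{b-2}\le\frac{4D}{V}.$$

For every $u\in U$ we have $\sum_iu_id_i\xi_i^2\le16D+\sum_id_i(\xi_i^2-16)_+$. The right side does not depend on $u$ and has expectation at most $20D$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb EZ\le\sqrt{D/p}\cdot\sqrt{2s}\cdot\sqrt{20D}\le7D\sqrt{s/p}. \tag{6}$$

Given the gold sample, $\hat y$ has mean $z$. Also $\mathbb E\sum_tc_t\pi_t=D_{\rm aff}$. Combining (2), (4), (5) and (6) with Jensen's inequality proves the lemma. $\square$

We have treated the convex programs as solved exactly, but finite precision suffices. Suppose $w'$ is feasible in Step 2 and within $\gamma\le1$ of optimal, and let $\rho_i=w'_i/w_i$. Optimality of $w$ gives $\sum_id_i(\rho_i-1)\le0$, so $\sum_id_i(\rho_i-1-\ln\rho_i)\le\gamma$. Thus $\rho_i=1+O(\sqrt\gamma)$, and (3) holds for $w'$ with an additive $O(V\sqrt\gamma)$. An optimization error in Step 5 is simply added to (5).

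**Lemma 2.** Consider a random instance in which $\mathcal L$ is fixed, $H$ is random, and $y_t=\operatorname{sign}\theta_t$, with ties set to $1$. Suppose $\theta=o+\theta^\circ$, where $o$ is fixed and $\langle\theta^\circ,v\rangle$ is $\omega^2$-subgaussian for each $v\in\{-1,1\}^m$. Then every rule with $q$ gold tasks has

$$\mathbb E[\mathrm{Dam}]\ge\tfrac12\Big(\mathbb E\|\theta\|_1-\|o\|_1-\omega\sqrt{2q\ln2}\Big).$$

*Proof.* Condition on the rule's coins. Its input is fixed and it receives at most $q$ bits, so its output lies in a fixed set of at most $2^q$ vectors. Therefore $\mathbb E\langle\theta,\hat y\rangle\le\|o\|_1+\omega\sqrt{2q\ln2}$. The claim follows because $\langle\theta,y\rangle=\|\theta\|_1$. $\square$

### A.1 Proof of Theorem 1 and Corollary 1

The matrix with rows $x_h$, $h\in H$, equals $\widetilde L\,\mathrm{diag}(\sqrt{r_t/c_t})$. Since $r_t\le c_t$, each of its singular values is at most the corresponding singular value of $\widetilde L$. Also $d(H)\le D$. Lemma 1 with $H'=H$ gives the theorem.

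For the corollary, discard workers with more than $l$ labels and set $c_t=r$. Then $D=N=mr$ and $K\le(k/n)N$, so $b\le5+\log_2(1+k/n)$. Let $\phi$ be the expected fraction of affected tasks. An affected task contributes at least $\mu r$ to the damage, unless it is one of the $\eta m$ exceptions, which contribute at least $-r$. Theorem 1 therefore yields

$$\mu\phi-2\eta\le2\sqrt{\frac{\tau k\phi}{n}}+7\sqrt{\frac sp}\le\frac{\mu\phi}{2}+\frac{2\tau k}{\mu n}+7\sqrt{\frac sp}.$$

Solving for $\phi$ completes the proof. $\square$

### A.2 Proof of Theorem 2

We may assume that $J$ is at most the smaller dimension of $X$. Let $Y$ be the truncation of the singular value decomposition of $X$ to its first $J$ terms. Write $Y_{ht}=u_h^\top\Lambda v_t$, where $\Lambda=\mathrm{diag}(\sigma_1(X),\dots,\sigma_J(X))$ and $u_h,v_t$ are the rows of two matrices with $J$ orthonormal columns.

The rows and columns of $Y$ have norms $\alpha_h=\|\Lambda u_h\|$ and $\beta_t=\|\Lambda v_t\|$. The quantity to be bounded is

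$$F=\sum_{j\le J}\sigma_j(X)^2=\langle X,Y\rangle=\|\alpha\|^2=\|\beta\|^2.$$

Define $Q_{ht}=Y_{ht}^2/(\alpha_h\beta_t)$, reading $0/0$ as $0$ throughout. By Cauchy–Schwarz,

$$F\le\sum_{h,t}B_{ht}|Y_{ht}|\le\sqrt{\alpha^\top B\beta}\,\sqrt{\langle B,Q\rangle}\le\sqrt{F\langle B,Q\rangle}.$$

Hence $F\le\langle B,Q\rangle$.

Next we bound the singular values of $Q$. For any vectors $f$ and $g$,

$$f^\top Qg\le\Big(\sum_{h,t}\frac{Y_{ht}^2f_h^2}{\alpha_h^2}\Big)^{1/2}\Big(\sum_{h,t}\frac{Y_{ht}^2g_t^2}{\beta_t^2}\Big)^{1/2}\le\|f\|\,\|g\|,$$

so $\sigma_1(Q)\le1$. Moreover, $Q_{ht}=\langle\varphi_h,\psi_t\rangle$ for

$$\varphi_h=(\Lambda^{1/2}u_h)^{\otimes2}/\alpha_h,\qquad\psi_t=(\Lambda^{1/2}v_t)^{\otimes2}/\beta_t.$$

We have $\|\varphi_h\|=u_h^\top\Lambda u_h/\|\Lambda u_h\|\le\|u_h\|$, and likewise $\|\psi_t\|\le\|v_t\|$. So $Q$ is a product of two matrices of Frobenius norm at most $\sqrt J$, which gives $\sum_j\sigma_j(Q)\le J$.

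Von Neumann's trace inequality now shows that

$$F\le\langle B,Q\rangle\le\sum_j\sigma_j(B)\sigma_j(Q)\le\sum_{j\le J}\sigma_j(B).$$

Subtracting $\tau J$ and maximizing over $J$ gives $\mathrm{ex}_\tau(X^\top X)\le\sum_j(\sigma_j(B)-\tau)_+$. Each term is at most $1$, which proves the last assertion. $\square$

### A.3 Proof of Theorem 3 and Corollary 2

**Part 1. Upper bound**

Let $\tau=\delta_2$ and $s=\mathrm{rank}_{\delta_2}(\mathcal B_H)$, and let $S$ attain this rank. The matrix $\widetilde B$ maps $(\sqrt{r_t})_t$ to $(\sqrt{d_h})_h$. After deleting $S$, its norm is therefore at least $\sqrt{1-\delta_2}>\delta_2$, so $s\ge1$.

Apply Theorem 2 to the rows of $\widetilde L$ and $\widetilde B$ outside $S$. As in A.1, the set $H'=H\setminus S$ then satisfies the hypotheses of Lemma 1. The workers in $S$ contribute at most $d(S)$ to the damage. With the default caps, $D=V\le(1+\kappa)N$ and $b=3$. Thus

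$$\mathbb E[\mathrm{Dam}]\le\delta_2N+2V\sqrt{\delta_2}+7V\sqrt{s/p}.$$

The first two terms are each at most $\varepsilon N/4$. The third is at most $\varepsilon N/2$ for $p=\lceil196(1+\kappa)^2s/\varepsilon^2\rceil$. This uses at most $3p\le600(1+\kappa)^2s/\varepsilon^2$ gold tasks.

**Part 2. Correlated signs**

Let $B$ be the $0/1$ biadjacency matrix of $\mathcal B_H$.

**Lemma 3.** Let $0<\delta<1$ and suppose $\rho=\mathrm{rank}_\delta(\mathcal B_H)\ge1$. Put $\rho^*=\min\{\rho,n_{\rm eff}\}$. There is a random $\zeta\in\{-1,1\}^H$, with the same law as $-\zeta$, such that:

1. $\mathbb E\|B^\top\zeta\|_1\ge\delta^3N/e$.
2. Whenever $|\gamma_h|\le d_h$ for all $h$, the sum $\sum_h\gamma_h\zeta_h$ is $(2N^2/\rho^*)$-subgaussian.

*Proof.* We first spread the large singular directions evenly over the workers. Put $C=\widetilde B\widetilde B^\top$ and consider the compact convex set

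$$\mathcal X=\{X:0\preceq X\preceq I,\ \langle C,X\rangle\ge\delta^2\rho\}.$$

Take any probability vector $\pi$ on $H$. The set $S=\{h:\pi_h/d_h>1/(\delta N)\}$ has $d(S)\le\delta N$. Hence the principal submatrix of $C$ on $H\setminus S$ has at least $\rho$ eigenvalues above $\delta^2$. The projection $X$ onto $\rho$ corresponding eigenvectors, extended by zeros, belongs to $\mathcal X$ and satisfies

$$\sum_h\pi_hX_{hh}/d_h\le\rho/(\delta N).$$

The left side is bilinear in $(\pi,X)$. By the minimax theorem, a single $X\in\mathcal X$ has $X_{hh}/d_h\le\rho/(\delta N)$ for all $h$.

Let $g$ be a centered Gaussian vector with covariance

$$\Gamma_{hh'}=\frac{\delta N}{\rho}\cdot\frac{X_{hh'}}{\sqrt{d_hd_{h'}}},$$

so that $\Gamma_{hh}\le1$. Given $g$, draw the signs $\zeta_h$ independently with means

$$\varphi_h=e^{(\Gamma_{hh}-1)/2}\sin g_h\in[-1,1].$$

Their joint law is symmetric, because sine is odd.

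The Gaussian characteristic function gives $\mathbb E[\sin g_h\sin g_{h'}]=e^{-(\Gamma_{hh}+\Gamma_{h'h'})/2}\sinh\Gamma_{hh'}$. Hence $\mathbb E[\varphi_h\varphi_{h'}]=e^{-1}\sinh\Gamma_{hh'}$. Entrywise powers of $\Gamma$ are positive semidefinite by the Schur product theorem, so

$$\mathbb E\,\zeta\zeta^\top\succeq\mathbb E\,\varphi\varphi^\top\succeq\Gamma/e.$$

Since $|(B^\top\zeta)_t|\le r_t$, we obtain the first claim:

$$\mathbb E\|B^\top\zeta\|_1\ge\mathbb E\sum_t\frac{(B^\top\zeta)_t^2}{r_t}=\sum_{h,h'}\sqrt{d_hd_{h'}}\,C_{hh'}\,\mathbb E[\zeta_h\zeta_{h'}]\ge\frac{\delta N}{e\rho}\langle C,X\rangle\ge\frac{\delta^3N}{e}.$$

For the second claim, note that given $g$, the sum $\sum_h\gamma_h(\zeta_h-\varphi_h)$ is subgaussian with parameter $\sum_hd_h^2=N^2/n_{\rm eff}$. The remaining term $\sum_h\gamma_h\varphi_h$ has mean zero. Write $g=\Gamma^{1/2}g'$ with $g'$ standard Gaussian. The gradient of this term in $g'$ is $\Gamma^{1/2}v$ for some $v$ with $|v_h|\le d_h$. As $X\preceq I$,

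$$v^\top\Gamma v\le\frac{\delta N}{\rho}\sum_h\frac{v_h^2}{d_h}\le\frac{N^2}{\rho}.$$

So this term is $(N^2/\rho)$-subgaussian. Conditioning on $g$ shows that the two parameters add. $\square$

**Part 3. Lower bound**

Take $\delta=\delta_1$. If the rank is zero there is nothing to prove. Otherwise $\delta<1$, and Lemma 3 applies.

Replace each worker $h$ by two workers on the same tasks, one who always labels $1$ and one who always labels $-1$. This fixes $\mathcal L$. Declare the worker with sign $\zeta_h$ honest and the other adversarial. The honest graph is $\mathcal B_H$, the adversaries are uniform, $K=N$, and $\theta=B^\top\zeta$. Setting $y=\operatorname{sign}\theta$ makes the crowd majority-correct.

For $v\in\{-1,1\}^m$, we have $\langle\theta,v\rangle=\sum_h(Bv)_h\zeta_h$ with $|(Bv)_h|\le d_h$. Lemmas 2 and 3, with $o=0$, give

$$\frac{\mathbb E[\mathrm{Dam}]}{N}\ge\frac{\delta^3}{2e}-\sqrt{q/\rho^*}\ge2\varepsilon-\sqrt{q/\rho^*}.$$

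A rule with expected damage at most $\varepsilon N$ on every instance therefore needs $q\ge\varepsilon^2\rho^*$. This proves Theorem 3.

**Part 4. A small minority of adversaries**

In Corollary 2, statement 2 implies statement 3 by Part 1, and statement 3 plainly implies statement 1. Assume statement 1, where we may take $\kappa\le1$. Fix $0<\delta<1$. We need only consider graphs with $\mathrm{rank}_\delta\ge1$. Take $\zeta$ from Lemma 3 and set

$$\beta=\kappa/2,\qquad r_0=\big(6/(\beta\delta^3)\big)^2,\qquad\gamma=\beta^{r_0}\delta^3/12.$$

Put each worker in a set $H_0$ independently with probability $\beta$. Duplicate only the workers in $H_0$, as in Part 3. Every other worker is honest and gives the same independent fair sign to all her tasks. Then $\theta=o+\theta^\circ$, where $o$ comes from the workers outside $H_0$ and $\theta^\circ_t=\sum_{h\in H_0}B_{ht}\zeta_h$. For fixed $H_0$ and outside signs, the symmetry of $\zeta$ gives

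$$\mathrm{Gain}:=\mathbb E_\zeta\|\theta\|_1-\|o\|_1=\sum_t\mathbb E_\zeta\big(|\theta_t^\circ|-|o_t|\big)_+\in[0,N].$$

Write $a_t=\mathbb E|(B^\top\zeta)_t|$, and average the term for task $t$ over $H_0$ and the outside signs. There are two cases.

- If $r_t\le r_0$, all workers of $t$ lie in $H_0$ with probability at least $\beta^{r_0}$. The average is then at least $\beta^{r_0}a_t$.
- If $r_t>r_0$, Jensen's inequality gives $\mathbb E|\theta_t^\circ|\ge\beta a_t$, while $\mathbb E|o_t|\le\sqrt{r_t}\le\beta\delta^3r_t/6$. The average is then at least $\beta(a_t-\delta^3r_t/6)_+$.

In both cases it is at least $\beta^{r_0}(a_t-\delta^3r_t/6)$. Summing over tasks,

$$\mathbb E[\mathrm{Gain}]\ge\beta^{r_0}\delta^3(1/e-1/6)N\ge2\gamma N.$$

Chebyshev's inequality gives $\Pr(d(H_0)>\kappa N)\le1/(\beta n_{\rm eff})$. This is eventually at most $\gamma$, since $n_{\rm eff}\to\infty$. We can therefore fix $H_0$ and the outside signs so that $K=d(H_0)\le\kappa N$ and $\mathrm{Gain}\ge\gamma N$.

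Now $\mathcal L$ is fixed, and Lemmas 2 and 3 give $\mathbb E[\mathrm{Dam}]/N\ge\gamma/2-\sqrt{q/\rho^*}$. Hence

$$\mathrm{Gold}(\mathcal B_H,\kappa,\gamma/4)\ge(\gamma/4)^2\min\{\mathrm{rank}_\delta(\mathcal B_H),n_{\rm eff}\}.$$

The left side is $O(f)$ and $f=o(n_{\rm eff})$, so statement 2 follows. Only uniform adversaries were used. $\square$

### A.4 Proof of Theorem 4

**Upper bound**

Run the algorithm as in Corollary 1, so that $D=N$, $K\le\kappa N$ and $b\le6\log_2(1+\kappa)$. If $q\ge b$, apply Theorem 1 with $p=\lfloor q/b\rfloor\ge q/(2b)$. Otherwise the claimed rate is a constant, and $\mathrm{Dam}\le N$ suffices.

**A family of hard instances**

Fix integers $s_0,J,\Delta\ge1$ and $0\le\Delta_0\le\Delta$. The instance consists of $s_0$ disjoint, independent copies of the following block.

The tasks are the tuples $t=(t_1,\dots,t_J)\in(\mathbb F_2^\Delta)^J$. Write $\chi_a(x)=(-1)^{a\cdot x}$, and let $\mathcal F=\{\pm\chi_a:a\neq0\}$. This set has $2T$ elements, where $T=2^\Delta-1$.

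For each $j\le J$ and each affine subspace $F\subseteq\mathbb F_2^\Delta$ of dimension $\Delta_0$, create a *slot* with task set $\{t:t_j\in F\}$. The slot contains one worker for each distinct restriction to $F$ of a function in $\mathcal F$. She labels $t$ by evaluating that restriction at $t_j$. This fixes $\mathcal L$, with at most $\min\{2^{\Delta_0+1},2T\}$ workers per slot.

Draw $f_1,\dots,f_J$ independently and uniformly from $\mathcal F$. In slot $(j,F)$, the worker given by the restriction of $f_j$ is honest and the others are adversarial. Every point lies in equally many subspaces $F$, so the honest graph is regular and

$$\theta_t=\frac rJ\sum_{j\le J}f_j(t_j).$$

Set $y=\operatorname{sign}\theta$.

**Lemma 4.** If $J\ge96q/(s_0\Delta)$, then every rule with $q$ gold tasks has $\mathbb E[\mathrm{Dam}]/N\ge1/(7\sqrt J)$.

*Proof.* For uniform $t$, the sum $Y=\sum_jf_j(t_j)$ consists of $J$ independent fair signs. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{J/3}$. Hence $\|\theta\|_1\ge N/\sqrt{3J}$.

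We next show that for every $x\in\mathbb R^T$,

$$\ln\Big(\frac1T\sum_a\cosh x_a\Big)\le\frac{2\|x\|^2}{\ln(2T)}. \tag{7}$$

By comparing power series, the left side is at most $\ln(1+(\cosh\|x\|-1)/T)$. This is at most $\|x\|$, which proves (7) when $\|x\|\ge\frac12\ln(2T)$. Otherwise it is at most

$$\frac{\|x\|^2e^{\|x\|}}{2T}\le\frac{\|x\|^2}{\sqrt{2T}}\le\frac{2\|x\|^2}{\ln(2T)}.$$

Fix $v\in\{-1,1\}^m$. Within a block, the functions $\chi_a(t_j)$ with $a\ne0$ and $j\le J$ are orthonormal under the uniform measure. So the coefficients $\hat v(j,a)=\mathbb E_t[v_t\chi_a(t_j)]$ have squared sum at most $1$.

The quantity $s_0J\langle\theta,v\rangle/N$ is a sum of independent terms, one for each block and each $j$. Each term is $\pm\hat v(j,a)$ with a uniform sign and a uniform $a\ne0$. By (7) and $2T\ge2^\Delta$, the sum is $4s_0/(\Delta\ln2)$-subgaussian. Lemma 2 yields

$$\frac{\mathbb E[\mathrm{Dam}]}N\ge\frac12\left(\frac1{\sqrt{3J}}-\frac1J\sqrt{\frac{8q}{s_0\Delta}}\right)\ge\frac1{4\sqrt{3J}}\ge\frac1{7\sqrt J}.\qquad\square$$

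**The sampling term**

Take $s_0=s$. Let $\Delta=\Delta_0$ be the largest integer with $2(2^\Delta-1)\le1+\kappa$, and set $J=\lceil96q/(s\Delta)\rceil$. Then $k\le\kappa n$, $\Delta\ge1$, and $3\Delta\ge\Delta+2>\log_2(1+\kappa)$.

Each honest block is complete, so it contributes exactly $1$ to $\operatorname{tr}(\widetilde L^\top\widetilde L)$. The crowd is therefore $(s,\tau)$-bounded. Lemma 4 gives normalized damage

$$\Omega\Big(\min\Big\{1,\sqrt{s\log(1+\kappa)/q}\Big\}\Big).$$

**The spectral term**

Take $s_0=1$. Let $\Delta_0\ge0$ be the largest integer with $2^{\Delta_0+1}\le1+\kappa$. Set $\Delta=\Delta_0+96q$ and $J=\lceil2^{-\Delta_0}/\tau\rceil$. Then $k\le\kappa n$ and $J\le1+4/(\kappa\tau)$. Lemma 4 gives normalized damage $\Omega(\min\{1,\sqrt{\kappa\tau}\})$.

It remains to check that the crowd is $(s,\tau)$-bounded. Let $A_j$ be the Markov matrix that moves from $t$ to a uniform slot $(j,F)$ containing $t$, and then to a uniform task of that slot. With $\Phi_j=\mathrm{diag}(f_j(t_j))$, we have

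$$\widetilde L^\top\widetilde L=\frac1J\sum_j\Phi_jA_j\Phi_j.$$

The characters of $(\mathbb F_2^\Delta)^J$ diagonalize $A_j$. The constant character has eigenvalue $1$, and characters involving a coordinate other than $t_j$ have eigenvalue $0$. For $a\ne0$, the eigenvalue of $\chi_a(t_j)$ is the probability that $a$ is orthogonal to a random linear subspace of dimension $\Delta_0$. This equals $(2^{\Delta-\Delta_0}-1)/(2^\Delta-1)\le2^{-\Delta_0}$.

Let $\Pi_0$ project onto constants and $\Pi_j$ onto functions of $t_j$. We have shown that $A_j\preceq\Pi_0+2^{-\Delta_0}\Pi_j$. Also $\Phi_j\Pi_j\Phi_j=\Pi_j$. The projections $\Pi_j-\Pi_0$ are mutually orthogonal, so $\sum_j\Pi_j\preceq I+J\Pi_0$. Therefore

$$\widetilde L^\top\widetilde L\preceq\frac{2^{-\Delta_0}}{J}I+\Big(2^{-\Delta_0}\Pi_0+\frac1J\sum_j\Phi_j\Pi_0\Phi_j\Big).$$

The first term is at most $\tau I$. The second is positive semidefinite with trace at most $2$. By (1), the excess over $\tau$ is at most $2\le s$.

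The larger of the two lower bounds is at least half their sum, which completes the proof. $\square$
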